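# On counting the eigenvalues of constraint-preconditioned matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dollar, Gould and Wathen bounded the number of distinct eigenvalues of a symmetric saddle-point matrix under a constraint preconditioner that retains only the non-basic diagonal block of the Hessian, assumed positive definite. Their proof rests on the spectral theorem of Keller, Gould and Wathen. We give a self-contained proof that replaces that theorem by one block multiplication. For any non-singular symmetric constraint preconditioner, the cube of the iteration matrix factors through the error in the reduced Hessian, and the bound follows by comparing ranks.

## 1 Introduction

Let $H$ and $G$ be real symmetric $n$ by $n$ matrices, and let $A$ be a real $m$ by $n$ matrix of rank $m<n$. We consider the saddle-point matrix and its constraint preconditioner,

$$
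K_H=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}
\quad\text{and}\quad
K_G=\begin{pmatrix}G&A^T\\A&0\end{pmatrix}.
\tag{1.1}
$$

Such pairs are used in constrained optimization and in mixed finite-element methods; see [1] for a survey.

The main theorem of Dollar, Gould and Wathen [3, Thm. 2.3] bounds the number of distinct eigenvalues of $K_G^{-1}K_H$ when $G$ retains only a certain positive-definite diagonal block of $H$. Their proof first identifies the spectrum, by appeal to [4], and then counts it. Our purpose is to show that the count can be made directly.

In Section 2 we bound the rank of $(K_G^{-1}K_H-I)^3$ for any non-singular $K_G$. We deduce the main theorem in full, together with its two companions, one of which needs a small correction. Section 3 gives an example that explains both the cube and the correction. In Section 4 we compare the argument with earlier ones.

### Notation

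We write $I$ for an identity matrix and, when $K_G$ is non-singular, set

$$
E=H-G,\qquad
D=K_H-K_G=\begin{pmatrix}E&0\\0&0\end{pmatrix},\qquad
T=K_G^{-1}K_H-I=K_G^{-1}D.
$$

The columns of the $n$ by $n-m$ matrix $N$ form a basis for the null space of $A$.

## 2 Constraint preconditioners

### 2.1 General considerations

We begin with a standard condition for $K_G$ to be invertible (see [1]).

**Lemma 2.1.** *If $N^TGN$ is non-singular, then so is $K_G$.*

**Proof.** Let $Gu+A^Tv=0$ and $Au=0$. Then $u=Nw$ for some $w$, and multiplying the first equation by $N^T$ gives $N^TGNw=0$. Hence $u=0$, so $A^Tv=0$ and $v=0$. □

The next result is the heart of the argument.

**Theorem 2.2.** *Let $K_G$ be non-singular, and let $r=\operatorname{rank}(N^TEN)$. Then $\operatorname{rank}(T^3)\le r$. Consequently $K_G^{-1}K_H$ has at most $r$ non-unit eigenvalues, counted with algebraic multiplicity, and at most $r+1$ distinct eigenvalues.*

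**Proof.** Let $S$ be the leading $n$ by $n$ block of the symmetric matrix $K_G^{-1}$. The $(2,1)$ block of $K_GK_G^{-1}=I$ reads $AS=0$. Thus $S=NX$ for some $X$, and by symmetry $S=X^TN^T$. Therefore

$$
K_GT^3=DK_G^{-1}DK_G^{-1}D
=\begin{pmatrix}ESESE&0\\0&0\end{pmatrix}
=\begin{pmatrix}EX^T\,(N^TEN)\,XE&0\\0&0\end{pmatrix}.
\tag{2.1}
$$

So $T^3$ has rank at most $r$, and hence at most $r$ nonzero eigenvalues. Its eigenvalues are the numbers $(\lambda-1)^3$, where $\lambda$ runs over the eigenvalues of $K_G^{-1}K_H$. □

### 2.2 Eigenvalue bounds with the reduced-space basis

As in [3], assume from now on that $A=(A_1\;\;A_2)$ with $A_1$ square and non-singular, and take

$$
N=\begin{pmatrix}R\\I\end{pmatrix},\qquad R=-A_1^{-1}A_2 .
$$

Note that $\operatorname{rank}(R)=\operatorname{rank}(A_2)\le\min(m,n-m)$. We partition each symmetric $n$ by $n$ matrix $M$ conformally, so that

$$
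M=\begin{pmatrix}M_{11}&M_{21}^T\\M_{21}&M_{22}\end{pmatrix},
\qquad
N^TMN=M_{22}+R^TM_{21}^T+M_{21}R+R^TM_{11}R.
\tag{2.2}
$$

The next three theorems carry the same numbers as in [3]. The first is the main one.

**Theorem 2.3.** [3, Thm. 2.3] *Let $G_{11}=0$, $G_{21}=0$ and $G_{22}=H_{22}$, with $H_{22}$ positive definite. Put*

$$
\rho=\min\big[\operatorname{rank}(A_2),\operatorname{rank}(H_{21})\big]
+\min\Big[\operatorname{rank}(A_2),\ \operatorname{rank}(H_{21})+\min\big[\operatorname{rank}(A_2),\operatorname{rank}(H_{11})\big]\Big].
$$

*Then $K_G$ is non-singular, and the number of distinct eigenvalues of $K_G^{-1}K_H$ is at most*

$$
\operatorname{rank}(R^TH_{21}^T+H_{21}R+R^TH_{11}R)+1
\le\min(\rho,n-m)+1\le\min(2m,n-m)+1.
$$

**Proof.** By (2.2), $N^TGN=H_{22}$ and

$$
N^TEN=H_{21}R+R^T(H_{21}^T+H_{11}R).
\tag{2.3}
$$

Lemma 2.1 and Theorem 2.2 now give non-singularity and the first bound. Rank is subadditive, and the rank of a product is at most that of either factor. Hence the ranks of the two terms in (2.3) are bounded by the two terms of $\rho$, respectively. Each term of $\rho$ is at most $m$, and the matrix (2.3) has order $n-m$. This gives the remaining inequalities. □

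The other two choices of $G$ considered in [3] are handled in the same way. The correction in the next statement is explained in Section 3.

**Theorem 2.4.** [3, Thm. 2.4, corrected] *Let $G_{11}=H_{11}$, $G_{21}=0$ and $G_{22}=H_{22}$, with $H_{22}+R^TH_{11}R$ positive definite. Put $\nu=2\min[\operatorname{rank}(A_2),\operatorname{rank}(H_{21})]$. Then $K_G$ is non-singular, and the number of distinct eigenvalues of $K_G^{-1}K_H$ is at most*

$$
\operatorname{rank}(R^TH_{21}^T+H_{21}R)+1\le\min(\nu,n-m)+1\le\min(2m,n-m)+1.
$$

**Proof.** By (2.2), the matrix assumed positive definite is $N^TGN$, and $N^TEN=R^TH_{21}^T+H_{21}R$. The latter has order $n-m$, and each of its terms has rank at most $\nu/2\le m$. Apply Lemma 2.1 and Theorem 2.2. □

**Theorem 2.5.** [3, Thm. 2.5] *Let $G_{11}=0$, $G_{21}=H_{21}$ and $G_{22}=H_{22}$, with $H_{22}+R^TH_{21}^T+H_{21}R$ positive definite. Put $\mu=\min[\operatorname{rank}(A_2),\operatorname{rank}(H_{11})]$. Then $K_G$ is non-singular, and the number of distinct eigenvalues of $K_G^{-1}K_H$ is at most*

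$$
\operatorname{rank}(R^TH_{11}R)+1\le\mu+1\le\min(m,n-m)+1.
$$

**Proof.** Again the matrix assumed positive definite is $N^TGN$. Now $N^TEN=R^TH_{11}R$, whose rank is at most $\mu\le\min(m,n-m)$. Apply Lemma 2.1 and Theorem 2.2. □

Definiteness was used only to invoke Lemma 2.1. All three theorems therefore remain true with "non-singular" in place of "positive definite".

## 3 An example

Let $n=2$, $m=1$ and

$$
H=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad
G=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
A=(1\;\;{-\alpha}).
$$

The hypotheses of both Theorems 2.3 and 2.4 hold for every real $\alpha$. We have $R=\alpha$, $N^TEN=2\alpha$ and

$$
T=\begin{pmatrix}\alpha&\alpha^2&0\\1&\alpha&0\\0&1&0\end{pmatrix},
$$

as may be checked from $K_GT=D$. Thus $K_G^{-1}K_H$ has eigenvalues $1$, $1$ and $1+2\alpha$.

When $\alpha=0$, we have $r=0$ but $T^2\ne0$. So the exponent three in Theorem 2.2 cannot be lowered.

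When $\alpha=1$, there are two distinct eigenvalues, and equality holds throughout Theorem 2.3. This case also shows why Theorem 2.4 needs correcting. In the preprint of [3], its bound is printed as

$$
\operatorname{rank}(R^TH_{11}R)+1\le\nu+1\le\min(2m,n-m)+1,
$$

and here these three quantities are $1$, $3$ and $2$. The first is evidently a misprint, since the proof in [3] uses the correct matrix. In the second, $\nu$ must be capped at $n-m$.

## 4 Comments and conclusions

The proof in [3] has two stages. The first is the theorem of Keller, Gould and Wathen [4, Thm. 2.1], obtained for diagonal $G$ by Lukšan and Vlček [6, Thm. 3.3] and later extended by Loghin [5]. It says that the spectrum of $K_G^{-1}K_H$ consists of $2m$ unit eigenvalues together with the eigenvalues of

$$
N^THNv=\lambda N^TGNv.
\tag{4.1}
$$

In [4] this is proved by using an orthogonal factorization of $A^T$ to bring the problem to block triangular form. The second stage factorizes $N^TGN=W^TW$, and so turns (4.1) into an ordinary eigenproblem for a low-rank perturbation of the identity.

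The first stage can be shortened. One may eliminate the multipliers from the eigenvector equations, treating the degenerate cases separately. Alternatively, one may derive the formula $S=N(N^TGN)^{-1}N^T$, and combine it with the block triangular form of $T$ and the fact that $UV$ and $VU$ have the same nonzero eigenvalues. Both variants still transfer the spectrum to (4.1) before counting it.

Identity (2.1) replaces both stages. It needs no change of basis, eigenvectors, reduced eigenproblem or factorization, and all it asks of $K_G^{-1}$ is symmetry and $AS=0$. It does not locate the non-unit eigenvalues, for which (4.1) remains the appropriate tool, but Theorems 2.3–2.5 make no claim about their location.

The relation $AS=0$ is classical; it is contained in the inverse formulae surveyed in [1]. The matrix $N^TEN$ and the estimates of its rank in Section 2.2 are those of [3]. Low-degree polynomials in a preconditioned saddle-point matrix were used by Murphy, Golub and Wathen [7], and the minimal polynomial of $K_G^{-1}K_H$ is studied in [4]. What we add is the use of (2.1) to bypass the spectral theorem, which we have not seen elsewhere.

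Finally, the argument extends to regularized systems, whose spectra are studied in [2]. Replace both zero blocks in (1.1) by the same symmetric matrix $-C$, and assume that $K_G$ is non-singular. Then $D$ is unchanged, and the $(2,1)$ block of $K_GK_G^{-1}=I$ shows that the columns of $S$ lie in $\{x: Ax\in\operatorname{range}(C)\}$. If the columns of $N$ are taken to span this subspace, then (2.1), and with it Theorem 2.2, holds as before.

## References

[1] M. Benzi, G. H. Golub, and J. Liesen. Numerical solution of saddle point problems. *Acta Numerica*, 14:1–137, 2005.

[2] H. S. Dollar, N. I. M. Gould, W. H. A. Schilders, and A. J. Wathen. Using constraint preconditioners with regularized saddle-point problems. *Computational Optimization and Applications*, 36:249–270, 2007.

[3] H. S. Dollar, N. I. M. Gould, and A. J. Wathen. On implicit-factorization constraint preconditioners. In G. Di Pillo and M. Roma, editors, *Large-Scale Nonlinear Optimization*. Springer, 2006. Theorem numbers and statements cited here are those of the preprint.

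[4] C. Keller, N. I. M. Gould, and A. J. Wathen. Constraint preconditioning for indefinite linear systems. *SIAM Journal on Matrix Analysis and Applications*, 21(4):1300–1317, 2000.

[5] D. Loghin. A note on constraint preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 38(4):1486–1495, 2017.

[6] L. Lukšan and J. Vlček. Indefinitely preconditioned inexact Newton method for large sparse equality constrained nonlinear programming problems. *Numerical Linear Algebra with Applications*, 5(3):219–247, 1998.

[7] M. F. Murphy, G. H. Golub, and A. J. Wathen. A note on preconditioning for indefinite linear systems. *SIAM Journal on Scientific Computing*, 21(6):1969–1972, 2000.
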